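# On the Polynomial Solvability of Binary Knapsack Problems of Bounded Chvátal Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chvátal rank counts the rounds of cuts that turn a polytope into its integer hull. A small rank is not known to make an integer program easy. We prove that it does so for the binary knapsack problem. If the polytope given by one knapsack inequality and the bounds $0\le x_i\le 1$ has rank at most $r$, then its integer points have a decision diagram of size $(n+1)^{\mathrm{poly}(r)}$ in every order of the $n$ variables. Hence for fixed $r$ optimization and counting take polynomial time, and the integer hull has an extended formulation of polynomial size. Examples show that in a bound valid for every order the exponent must grow at least linearly with $r$.

## 1 Introduction

Let $Q$ be a rational polytope and $Q_I$ the convex hull of its integer points. An *integral form* is a function $\varphi(x)=cx-\delta$ with integer $c$ and $\delta$. If $\varphi<1$ on $Q$, then $\varphi\le 0$ holds on $Q_I$, and this inequality is called a Chvátal cut. Adding all such cuts to $Q=Q^{(0)}$ gives a rational polytope $Q^{(1)}$, and repeating the operation gives $Q^{(2)},Q^{(3)},\dots$. It was proved in [3], see also [16], that $Q^{(r)}=Q_I$ for some $r$. The least such $r$ is the *Chvátal rank*. Its largest value in the $n$-dimensional unit cube is $\Theta(n^2)$ by [15] and [7].

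[11] studied the rank of binary knapsack problems of low dimension and of a family whose integer hull is described in [6]. That paper points to the problems of small rank as a potentially important class, and expects to find them only among problems of simple structure. Here we ask whether this expectation can be proved. *Must a knapsack problem of small Chvátal rank have a simple structure, and can it be solved in polynomial time?*

For general 0/1 programs the algorithmic question goes back to [3, Section 7], and the evidence is negative. Membership in $Q^{(1)}$ is coNP-hard [9]. Some special classes of rank 1 are solved in [5], but [8] shows that the general case of rank 1 is as hard as lattice problems. Nor does rank 1 give a compact description in general. The usual relaxation of the matching problem has rank at most 1, yet its integer hull has no polynomial extended formulation [14] and counting matchings is #P-complete [17]. For knapsack problems some classes of rank at most 1 are well understood, for example those described by cover inequalities [13]. We know of no result that covers all knapsack problems of a given rank, even rank 1.

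We use the following notation. The weights $a_1,\dots,a_n$ and the capacity $b$ are positive integers, and

$$P=\{x\in[0,1]^n : ax\le b\},\qquad K=P\cap\{0,1\}^n,\qquad P_I=\operatorname{conv}K .$$

The rank of the problem always means the rank of this polytope $P$. A binary vector is *feasible* if it belongs to $K$, and item $i$ is *packed* in it if its $i$-th component is 1.

Let $H\subseteq\{1,\dots,n\}$. For a binary assignment $\xi$ of the variables in $H$, let $C(\xi)$ be the set of assignments $\eta$ of the other variables with $(\xi,\eta)\in K$. The *width* $W$ of the problem is the maximum, over all $H$, of the number of different nonempty sets $C(\xi)$. It is the number of states that dynamic programming needs on one level in the worst order of the variables, when equivalent states are merged. It depends only on $K$ and can be as large as $2^{n/2}$.

We assume that $a_i\le b$ for all $i$, so that $P_I$ is full-dimensional. Deleting a heavier item replaces $P$ by a face, which neither increases the rank nor changes the width. Throughout, $r$ is a positive integer.

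Section 2 contains two auxiliary results. Section 3 shows that if the rank is at most $r$, then in a nearly full knapsack packed and unpacked items of similar weight occur at only boundedly many places. From this we deduce in section 4 that

$$W\le (n+1)^{O(r^4\log^2(r+1))},$$

however large the weights are. This gives polynomial algorithms for every fixed $r$. Section 5 constructs, for each fixed $k$, problems of rank at most $2k+1$ and width $\Omega(n^k)$.

## 2 Two Auxiliary Results

As in [4] and [15], the rank will be bounded from below by following points that survive the cuts. We use the definition of the cuts in this form:

$(*)$ If $x\in P^{(k)}\setminus P^{(k+1)}$, then there is an integral form $\varphi$ with $\varphi(x)>0$, $\varphi<1$ on $P^{(k)}$, and $\varphi\le0$ on $P_I$.

Each facet of $P_I$ is defined by a unique inequality $cx-\delta\le 0$ in which $c$ is an integer vector with coprime components. Then $\delta$ is an integer too, and we call $cx-\delta$ a *facet form*. The first lemma says that the rank limits how much $P$ can violate a facet. A related estimate, for a specially chosen relaxation, appears in [2].

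**Lemma 2.1** *If the rank is at most $r$, then every facet form $\varphi$ satisfies $\varphi<(n+1)^{r-1}$ on $P$.*

**Proof.** Suppose that $v\in P$ and $\varphi(v)\ge(n+1)^{r-1}$. Let $z$ be the average of $n$ affinely independent points of $K$ on the facet, and put $v_k=z+(v-z)/(n+1)^k$. We show that $v_k\in P^{(k)}$ for $k=0,\dots,r$. This is a contradiction, as $\varphi(v_r)>0$.

The case $k=0$ is clear. Let $k<r$ and $v_k\in P^{(k)}$. Then $v_{k+1}=(nz+v_k)/(n+1)$ also lies in $P^{(k)}$. If it does not lie in $P^{(k+1)}$, then $(*)$ gives an integral form $\psi$, nonpositive on $P_I$, with

$$n\psi(z)+\psi(v_k)>0,\qquad \psi(v_k)<1 .$$

The number $n\psi(z)$ is a sum of $n$ nonpositive integers and exceeds $-1$. Hence $\psi$ vanishes at the $n$ chosen points, so it is an integer multiple of $\varphi$. The multiplier is positive because $\psi(v_k)>0$. Thus $\psi(v_k)\ge\varphi(v_k)\ge1$, which is impossible. Q.E.D.

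The second lemma concerns faces of the cube on which the weights are close to multiples of one number $M$. Such decompositions of the weights are familiar from [10] and [12]. The single heavy item of [11, Section 4.1] is the model for the use made of them here.

Let $F$ be a face of $[0,1]^n$, and let $d\in\mathbb Z^n$, $\beta\in\mathbb Z$ and $M>0$. Put

$$e(x)=ax-b-M(dx-\beta). \tag{1}$$

If $|e(x)|\le M/2$ on $F$ and some vertex of $F$ has $dx<\beta$, then we call the set $L=\{x\in F: dx=\beta\}$ a *layer*.

**Lemma 2.2** *For every layer $L$ there is a point $u\in K$ such that*

*(a) $(u+x)/2\in P$ for all $x\in L$;*

*(b) if $x\in L$ and $ax>b$, then $(1-\varepsilon)u+\varepsilon x\notin P_I$ for all $0<\varepsilon\le1$.*

**Proof.** By (1), the vertices of $F$ with $dx>\beta$ are infeasible, and those with $dx<\beta$ satisfy $ax\le b-M/2$. Among the latter choose $u$ to maximize $e(x)/(\beta-dx)$, and let $\mu$ be the maximum. Since $ax\le b+M/2$ on $L$, (a) holds.

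Let $\psi(x)=e(x)+\mu(dx-\beta)$. This function is nonpositive at the vertices with $dx<\beta$, it vanishes at $u$, and it equals $ax-b$ on $L$. Hence $\psi\le0$ on $\operatorname{conv}(K\cap F)=P_I\cap F$. The points in (b) belong to $F$, and $\psi$ is positive at them. Q.E.D.

## 3 The Structure of Nearly Full Knapsacks

For $\rho>0$ the intervals $(j\rho,(j+1)\rho]$, $j=0,1,\dots$, are called *$\rho$-cells*. A cell is *mixed* for a binary vector $w$ if it contains both the weight of a packed item and the weight of an unpacked item. Put

$$t=14r+3,\qquad T=4t\left(1+10t\lceil\log_2 (20t)\rceil\right).$$

Thus $T=O(r^2\log(r+1))$.

**Theorem 3.1** *Assume that the rank is at most $r$. If $\rho>0$ and $w$ is a binary vector with $|aw-b|\le\rho$, then at most $T$ of the $\rho$-cells are mixed for $w$.*

**Proof.** Suppose that there are $T+1$ mixed cells, numbered from left to right. In cell $j$ choose one packed and one unpacked item. Call them *pair $j$*, and let $\alpha_j$ be the mean of their weights. Both weights are within $\rho/2$ of $\alpha_j$, and

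$$\alpha_k-\alpha_j>(k-j-1)\rho\qquad(j<k). \tag{2}$$

For $1\le p\le T+1-4t$, let $B_p$ be the set of the $4t$ items in the pairs $p,\dots,p+t-1$ and $p+3t+1,\dots,p+4t$.

*Step 1. For some $p$ there is a layer containing every $x\in[0,1]^n$ that agrees with $w$ outside $B_p$ and satisfies $\sum_{i\in B_p}x_i=2t$.*

Case I. Suppose that $\sigma=\alpha_{p+4t}-\alpha_p\le\alpha_p/(10t)$ for some $p$. Let $F$ be the face on which the variables outside $B_p$ are fixed as in $w$. Let $d$ be the characteristic vector of $B_p$, and let $\beta=2t$ and $M=\alpha_p$. On $F$,

$$e(x)=aw-b+\sum_{i\in B_p}(a_i-\alpha_p)(x_i-w_i).$$

By (2) we have $\sigma>(2t+1)\rho$. Hence $|e(x)|\le\rho+4t(\sigma+\rho/2)\le5t\sigma\le M/2$.

Case II. Otherwise $\alpha_{p+4t}>(1+\frac1{10t})\alpha_p$ for all $p$. Since $(1+\frac1{10t})^{10t}\ge2$, the choice of $T$ gives $\alpha_{T+1}\ge20t\,\alpha_{4t+1}$. The packed item $i_0$ of pair $T+1$ therefore has weight $a_{i_0}\ge\alpha_{T+1}/2\ge10t\,\alpha_{4t+1}$.

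Take $p=1$, and let $F$ be the face on which the variables outside $B_1\cup\{i_0\}$ are fixed as in $w$. Let $dx=x_{i_0}$, $\beta=1$ and $M=a_{i_0}$. On $F$ we have $e(x)=aw-b+\sum_{i\in B_1}a_i(x_i-w_i)$, so

$$|e(x)|\le\rho+4t(\alpha_{4t+1}+\rho/2)\le5t\,\alpha_{4t+1}\le M/2 .$$

In both cases $F$ has a vertex with $dx<\beta$, so we obtain a layer $L$. Let $u$ be the point given by Lemma 2.2.

*Step 2. A family of points of $P\setminus P_I$.*

For $l=1,\dots,t$, let $g_l$ be the vector equal to $\frac12$ on pair $p+3t+l$, to $-\frac12$ on pair $p+t-l$, and to 0 elsewhere. Put $\theta_l=ag_l=\alpha_{p+3t+l}-\alpha_{p+t-l}$. By (2),

$$(2t+1)\rho<\theta_1<\theta_2<\dots<\theta_t .$$

Write $\theta(S)=\sum_{l\in S}\theta_l$. Let $z$ be obtained from $w$ by setting the components in $B_p$ to $\frac12$. Then $|az-b|\le(t+1)\rho$. For disjoint sets $S,Z\subseteq\{1,\dots,t\}$ the point

$$v(S,Z)=z+\sum_{l\in S}g_l-\sum_{l\in Z}g_l$$

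belongs to $L$. If $S\neq\emptyset$, then $av(S,\emptyset)>b$. Hence by Lemma 2.2

$$x(S):=\tfrac12\big(u+v(S,\emptyset)\big)\in P\setminus P_I\qquad(S\ne\emptyset). \tag{3}$$

Round the fractional pairs of $v(S,Z)$ once as in $w$ and once in the opposite way. This writes $v(S,Z)$ as the midpoint of two binary vectors, each of weight at most $b+(2t+1)\rho+\theta(S)-\theta(Z)$. Consequently

$$v(S,Z)\in P_I\qquad\text{if } S\ne\emptyset\text{ and }\theta(Z)\ge2\theta(S). \tag{4}$$

*Step 3. One of these points survives $r$ rounds.*

Let $\Theta_l=\theta_1+\dots+\theta_l$. We claim for $k=0,\dots,r$ that

$$x(S)\in P^{(k)}\qquad\text{if } S\neq\emptyset\text{ and }3\theta(S)\le\Theta_{t-14k}. \tag{5}$$

For $k=0$ this follows from (3). Assume (5) for some $k<r$. Put $l=t-14(k+1)$, and let $S\ne\emptyset$ satisfy $3\theta(S)\le\Theta_l$. Then $x(S)\in P^{(k)}$. Suppose that $x(S)\notin P^{(k+1)}$, and let $\varphi(x)=cx-\delta$ be given by $(*)$. As $\varphi(u)\le0$, we have $\varphi(v(S,\emptyset))>0$.

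Let $Z=\{j\notin S: cg_j\le0\}$. Then $\varphi(v(S,Z))>0$, so (4) gives $\theta(Z)<2\theta(S)$. Thus $\theta(S\cup Z)<\Theta_l$. The set $J=\{1,\dots,l+3\}\setminus(S\cup Z)$ therefore satisfies

$$\theta(J)>\theta_{l+1}+\theta_{l+2}+\theta_{l+3},$$

so it has at least four elements. Add four of them to $S$ to obtain $S'$. Then

$$3\theta(S')\le\Theta_l+12\,\theta_{l+3}\le\Theta_{l+14},$$

and $x(S')\in P^{(k)}$ by (5). For $j\in J$ the number $cg_j$ is a positive multiple of $\frac12$. Hence $\varphi(x(S'))\ge\varphi(x(S))+1>1$, contradicting $(*)$. This proves (5).

Finally take $k=r$ and $S=\{1\}$. Since $3\theta_1\le\Theta_3$, we get $x(S)\in P^{(r)}=P_I$, contradicting (3). Q.E.D.

## 4 An Upper Bound on the Width

In sections 4.1 and 4.2 the rank is at most $r$ and the set $H$ is fixed. For binary vectors $x$ and $y$, let $[x,y]$ be the vector that agrees with $x$ on $H$ and with $y$ outside $H$.

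A sequence $w^1,\dots,w^N$ of infeasible binary vectors is a *staircase* if $[w^j,w^i]$ is feasible whenever $j>i$. This is a triangular version of the fooling sets of communication complexity. Every subsequence of a staircase is a staircase.

### 4.1 The case of a single layer

**Lemma 4.1** *If $w^1,\dots,w^N$ is a staircase and all vectors $[w^i,w^j]$, $1\le i,j\le N$, lie in one layer $L$, then $N\le4(n+1)^r$.*

**Proof.** Put $G=(n+1)^{r-1}$ and suppose that $N>4G(n+1)$. Start with $I=\{1,\dots,N\}$. As long as the dimension of the affine hull of $\{w^i:i\in I\}$ can be lowered by deleting at most $4G$ indices, delete them. Here the empty set has dimension $-1$. There are at most $n+1$ such steps, so the final set $I$ is nonempty.

Let $v$ be the average of the vectors $w^i$, $i\in I$. Then $v\in L$ and $av>b$. Take $u$ from Lemma 2.2. By part (b), some facet form $\varphi$ is positive at $(1-\varepsilon)u+\varepsilon v$ for arbitrarily small $\varepsilon>0$. Thus $\varphi(u)=0$ and $\varphi(v)>0$. Part (a) and Lemma 2.1 give

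$$\varphi(x)=2\varphi\big((u+x)/2\big)<2G\qquad(x\in L).$$

For any indices $i_1<\dots<i_m$ we have the identity

$$\sum_{l=1}^m w^{i_l}=[w^{i_1},w^{i_m}]+\sum_{l=1}^{m-1}[w^{i_{l+1}},w^{i_l}].$$

Both sides have $m$ terms, and the vectors in the last sum are feasible. Hence $\sum_l\varphi(w^{i_l})<2G$.

In particular, the positive numbers among $\varphi(w^i)$, $i\in I$, have sum less than $2G$. Since $\varphi(v)>0$, the same holds for the absolute values of the negative ones. All these numbers are integers, so fewer than $4G$ of them are nonzero. Deleting their indices leaves only points of the hyperplane $\varphi=0$, which does not contain $v$. The dimension drops, contrary to the choice of $I$. Q.E.D.

### 4.2 The general case

The sets $C(\xi)$ are ordered by inclusion. Let $C(\xi^1)\subsetneq\dots\subsetneq C(\xi^{N+1})$ be all the nonempty ones. For $i=1,\dots,N$ choose $\eta^i\in C(\xi^{i+1})\setminus C(\xi^i)$ and put $w^i=(\xi^i,\eta^i)$. These vectors form a staircase. We shall discard some of them and divide the rest into classes to which Lemma 4.1 applies. Let

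$$h=\lceil (T+2)\log_2(8n)\rceil,\qquad\rho=b/2^h .$$

**Discarding the heavy vectors.** Denote the weight of $\xi^i$ by $A_i$, so that $0\le A_i\le b$. Since $(\xi^{i+1},\eta^i)$ is feasible,

$$0<aw^i-b\le A_i-A_{i+1}.$$

These excesses add up to at most $b$, so fewer than $2^h$ of them exceed $\rho$. Discard the corresponding vectors.

**Dividing by patterns.** The *pattern* of a remaining vector consists of its mixed $\rho$-cells and its values on the items whose weights lie outside these cells. To count the patterns, bisect the interval $(0,b]$ repeatedly. After $k\le h$ bisections the pieces are $(b/2^k)$-cells. Theorem 3.1 applies with $b/2^k$ in place of $\rho$, so at most $T$ of them are mixed.

Give $(0,b]$ one of the labels "mixed", "all packed" and "none packed", using the last one for a cell without items. On each of the following $h$ levels, label in the same way the at most $2T$ halves of the mixed cells of the previous level. These labels determine the pattern. Thus there are at most $3\cdot9^{Th}$ patterns.

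**A layer for each pattern.** Fix a pattern and one remaining vector $w$ that has it. Since $aw>b$, some item $i_0$ packed in $w$ has $a_{i_0}>b/n$. Call $i_0$ and the items in the mixed $\rho$-cells *free*. Let $F$ be the face of the cube on which the other variables are fixed as in $w$. It contains all vectors of the pattern.

We use Dirichlet's theorem: for real numbers $\omega_1,\dots,\omega_s$ and a positive integer $R$, there is an integer $q$ with $1\le q\le R^s$ such that every $q\omega_j$ is within $1/R$ of an integer. Apply it with $R=8n$ to $a_{i_0}/b$ and to the right endpoints of the mixed cells divided by $b$. Then $q\le(8n)^{T+1}$.

Put $M=b/q$, so that $\rho\le M/(8n)$. For a free item let $d_i\ge0$ be the integer nearest to $a_i/M$. Then

$$|a_i-Md_i|\le\rho+\frac M{8n}\le\frac M{4n}. \tag{6}$$

Put $d_i=0$ for the other items, and $\beta=dw$. On $F$ the function (1) satisfies

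$$|e(x)|=\Big|aw-b+\sum_{i\text{ free}}(a_i-Md_i)(x_i-w_i)\Big|\le\rho+\frac M4\le\frac M2 .$$

Since $a_{i_0}>M/n$, (6) gives $d_{i_0}\ge1$. Unpacking $i_0$ from $w$ therefore yields a vertex of $F$ with $dx<\beta$. So $L=\{x\in F:dx=\beta\}$ is a layer.

Every remaining vector $w^j$ of the pattern lies in $L$, because

$$M|dw^j-\beta|\le|aw^j-b|+|e(w^j)|<M.$$

By (6) we also have $M\beta\le aw+M/4<M(q+1)$, so $\beta\le q$. Hence the sum $\sum_{i\in H}d_iw^j_i$ takes at most $q+1\le2^h$ values. Divide the vectors of the pattern into classes according to this value. If $w^j$ and $w^k$ belong to the same class, then $[w^j,w^k]\in L$. By Lemma 4.1 each class has at most $4(n+1)^r$ members.

Adding up the classes and the discarded vectors, we obtain the main result.

**Theorem 4.1** *If a binary knapsack problem with $n$ variables has Chvátal rank at most $r$, then its width satisfies*

$$W\le2^h\left(1+12\cdot9^{Th}(n+1)^r\right)\le(n+1)^{\kappa\, r^4\log^2(r+1)},$$

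*where $\kappa$ is an absolute constant.*

The rank can differ between inequalities with the same binary solutions [11, Theorem 3.1], but the width cannot. Theorem 4.1 therefore bounds the rank of all such inequalities from below at once. For example, the constraint $\sum_{i=1}^m2^{i-1}(x_i+x_{m+i})\le2^m-1$ has width at least $2^m$, as $H=\{1,\dots,m\}$ shows. No equivalent knapsack inequality has rank below $m^{1/4-o(1)}$.

### 4.3 Algorithmic consequences

**Theorem 4.2** *Let $r$ be fixed. For binary knapsack problems of Chvátal rank at most $r$,*

*(A) any linear objective function can be maximized over $K$ in polynomial time;*

*(B) the number $|K|$ can be computed in polynomial time;*

*(C) an extended formulation of $P_I$ of size polynomial in $n$ can be constructed in polynomial time.*

*The algorithms do not need to know $r$.*

**Proof.** We recall the output-sensitive construction of the decision diagram from [1]. Let $C_j(\gamma)$ be the set of binary solutions of $\sum_{i>j}a_ix_i\le\gamma$. The capacities giving the same set as $\gamma$ form an interval $I_j(\gamma)$. It is $(-\infty,0)$ if $\gamma<0$, and $[0,\infty)$ if $j=n$ and $\gamma\ge0$. Otherwise

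$$I_j(\gamma)=I_{j+1}(\gamma)\cap\big(a_{j+1}+I_{j+1}(\gamma-a_{j+1})\big).$$

Evaluate this recursion depth first, starting from $I_0(b)$. Store the intervals found, and make no recursive call when $\gamma$ lies in an interval already stored on its level. At most $W$ intervals of nonnegative capacities are stored on each level, and each causes at most two calls. So there are $O(nW)$ calls, which is polynomial by Theorem 4.1.

These intervals are the nodes of an acyclic network whose arcs are the decisions $x_{j+1}=0$ and $x_{j+1}=1$. Its paths from level 0 to level $n$ correspond bijectively to the points of $K$. Finding a longest path gives (A), and counting the paths gives (B). The unit flow polytope of the network projects onto $P_I$, which gives (C). Q.E.D.

For general polytopes in the unit cube it is NP-hard to decide whether the rank is at most 1 [5]. For knapsack problems, NP-hardness under many-one reductions would imply NP = coNP, by the next statement.

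**Corollary 4.1** *Deciding whether a binary knapsack problem has Chvátal rank at most 1 is in coNP.*

**Proof.** Run the above construction. If some level exceeds the bound of Theorem 4.1 for $r=1$, stop, as the rank is greater than 1. Otherwise the network is available. By Lemma 2.1 and the definition of the cuts, the rank is greater than 1 exactly when some facet form $\varphi$ has $\max_P\varphi\ge1$. Such a form, together with $n$ affinely independent feasible points at which it vanishes, is a certificate of polynomial size. The condition $\varphi\le0$ on $K$ is checked in the network, and $\max_P\varphi$ is found by linear programming. Q.E.D.

## 5 A Special Class of Knapsack Problems

We show that the exponent in Theorem 4.1 must grow with the rank. It is convenient to replace each variable by its complement. This preserves the rank and the width, and turns the constraint into a covering inequality $a\xi\ge D$.

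Fix $m\ge2$. The sets $K_0,K_1,\dots$ are defined recursively. Let $K_0=\{1\}$, the solution set of $\xi\ge1$ in one variable. Suppose that $K_{k-1}$ is given by $a'\xi'\ge D'$, and that the sum $E$ of its weights satisfies $1\le D'\le E$. Then $K_k$ consists of the binary solutions $\xi=(y,s,\xi')$ of

$$E\sum_{i=1}^m(2^{m+1}+2^{i+1})y_i+E\sum_{l=1}^m2^ls_l+a'\xi'\ \ge\ 2^{m+2}E+D'. \tag{7}$$

It has $2km+1$ variables. No solution has $y=0$. If $y$ is the $i$-th unit vector, the remaining demand is $E\sum_{l>i}2^l+D'$. Hence $K_k$ consists of two kinds of vectors:

1. those in which at least two components of $y$ are 1;
2. those in which $y$ is the $i$-th unit vector for some $i$, $s_l=1$ for all $l>i$, and in addition either $s_l=1$ for some $l\le i$ or $\xi'\in K_{k-1}$.

**The width.** Let $H$ consist of the $y$ variables of all $k$ stages. Choosing a unit vector at each stage gives $m^k$ assignments. Each has a feasible completion: at a stage with index $i$ put $s_l=1$ exactly for $l>i$, and set the variable of $K_0$ to 1.

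Given two such assignments, consider the highest stage at which they differ, say with indices $i<i'$. The completion of the second has $s_{i'}=0$ there, so it is infeasible for the first. Thus the width is at least $m^k$.

**The rank.** A *cover* of $K_k$ is a set $C$ of variables whose sum $\xi(C)$ is at least 1 on $K_k$. The induction needs the following homogeneous statement.

**Lemma 5.1** *Let $Q$ be a rational polytope in a unit cube whose coordinates include the variables $\xi$ of $K_k$. Let $z$ be an integral form such that $z\le1$ on $Q$, and $\xi(C)\ge z$ on $Q$ for every cover $C$ of $K_k$. Then at every point of $Q^{(2k)}$ with $z>0$ we have $\xi\ge zp$ for some $p\in\operatorname{conv}K_k$.*

**Proof.** The case $k=0$ is clear. Let $k\ge1$ and put $f=y_1+\dots+y_m-z$. By the description of $K_k$, the assumed inequalities include

$$f\ge0,\qquad s_l\ge y_i-f\quad(i<l),\qquad s_1+\dots+s_i+\xi'(C')\ge y_i-f, \tag{8}$$

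where $C'$ is any cover of $K_{k-1}$. For $l=1,\dots,m+1$ let $Z_l$ consist of the integral forms

$$0,\qquad y_i-f\quad(i<l),\qquad y_1+\dots+y_{l-1}-2f .$$

On $Q$ each of them is at most $\max\{z,0\}\le1$. It can equal 1 only if $f=0$ and $y_i>0$ for some $i<l$.

*The first round.* Let $z_l\in Z_l$ with $l\le m$. Then $z_l-s_l\le1$ on $Q$. Equality would require $s_l=f=0$ and $y_i>0$ for some $i<l$, which (8) excludes. Thus $s_l\ge z_l$ on $Q^{(1)}$.

*The second round.* For $1\le j\le m$ and any choice of forms $z_l\in Z_l$, put

$$z'=z_{j+1}-\sum_{l=1}^j(s_l-z_l). \tag{9}$$

On $Q^{(1)}$ we have $z'\le1$. Suppose that $z'-\xi'(C')=1$ at a point of $Q^{(1)}$. There $\xi'(C')=0$, $z_{j+1}=1$, and $s_l=z_l$ for $l\le j$. So $f=0$, and the least $i$ with $y_i>0$ is at most $j$. For $l\le i$ all forms of $Z_l$ vanish at this point, whence $s_1=\dots=s_i=0$. This contradicts (8).

Therefore $\xi'(C')\ge z'$ on $Q^{(2)}$ for every cover $C'$. The induction hypothesis applies to $Q^{(2)}$ and each form (9).

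*The decomposition.* Fix a point of $Q^{(2k)}$ with $z>0$. Let $\tau_l$ be the largest value of a form of $Z_l$ at this point, and let $s_0$ be the maximum of 0 and the values of all forms (9). By induction $\xi'\ge s_0p'$ for some $p'\in\operatorname{conv}K_{k-1}$. Moreover $0=\tau_1\le\dots\le\tau_{m+1}\le z$, and

$$s_l\ge\tau_l,\qquad s_0+\sum_{l=1}^j(s_l-\tau_l)\ge\tau_{j+1}\qquad(1\le l,j\le m). \tag{10}$$

Put $\sigma_i=\tau_{i+1}-\tau_i$ and $\pi=z-\tau_{m+1}$. These nonnegative numbers add up to $z$. Comparing the three types of forms in $Z_i$ and $Z_{i+1}$ gives $y_i-f\le\sigma_i\le y_i$. Also $\tau_{m+1}\ge z-f$. Hence

$$0\le y_i-\sigma_i\le f,\qquad\sum_i(y_i-\sigma_i)=f+\pi,\qquad \pi\le f .$$

It follows that $\sum_i\min\{y_i-\sigma_i,\pi\}\ge2\pi$, by distinguishing whether none, one, or at least two of the numbers $y_i-\sigma_i$ exceed $\pi$. The polytope $\{y\in[0,1]^m:\sum_i y_i\ge2\}$ is integral. So $(y-\sigma,0,0)$ dominates $\pi$ times a convex combination of vectors of the first kind.

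Next give total coefficient $\sigma_i$ to vectors of the second kind with index $i$. The conditions $s_l=1$ for $l>i$ use up the amount $\sum_{i<l}\sigma_i=\tau_l$ of $s_l$. For the additional condition, the amount $\sigma_i$ must be drawn from the supplies $s_0,s_1-\tau_1,\dots,s_i-\tau_i$, where $s_0$ stands for the point $p'$. By (10) this can be done for $i=1,\dots,m$ in turn. Altogether $\xi$ dominates a nonnegative combination of points of $K_k$ whose coefficients add up to $z$. Q.E.D.

Let $P$ now be the part of the unit cube satisfying (7). If $C$ is a cover, then $\xi(C)>0$ on $P$, so $\xi(C)\ge1$ on $P^{(1)}$. Apply Lemma 5.1 with $Q=P^{(1)}$ and $z=1$. Every point of $P^{(2k+1)}$ dominates a point of $\operatorname{conv}K_k$. Since $K_k$ is closed upwards in the cube, the point itself belongs to $\operatorname{conv}K_k$. We have proved the following statement.

**Theorem 5.1** *For all integers $k\ge1$ and $m\ge2$ there is a binary knapsack problem with $2km+1$ variables, Chvátal rank at most $2k+1$, and width at least $m^k$.*

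For $r\ge3$ the best exponent in Theorem 4.1 thus lies between $\lfloor(r-1)/2\rfloor$ and $O(r^4\log^2 r)$. Theorem 5.1 concerns the worst order of the variables, so it does not exclude an algorithm whose exponent is independent of $r$. We leave open whether such an algorithm exists, and whether knapsack problems of rank 1 can be recognized in polynomial time.
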